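# Colocating tasks of few types in the side-effects model: hardness for two types and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tasks that share a machine in a data center slow each other down. In the linear side-effects model of Pascual and Rzadca, this slowdown depends on the sizes of the tasks and on a matrix of coefficients indexed by their types. They showed that the total cost can be minimized in polynomial time for one type, and that the problem is strongly NP-hard for an unbounded number of types. They left open the case of a constant number of types. We prove that the problem is strongly NP-hard for two types when the coefficients are part of the input, even if they are positive and symmetric. For three types, it is strongly NP-hard for one fixed 0/1 matrix. For two types and any fixed matrix, we give an exact polynomial time algorithm. Finally, for every fixed number of types, we give a polynomial time approximation scheme that allows arbitrary sizes, coefficients and numbers of machines. Unless P = NP, such a scheme cannot be fully polynomial for two or more types.

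*Keywords:* Scheduling, Combinatorial optimization, Colocation, Computational complexity, Approximation scheme

## 1. Introduction

A machine in a data center usually runs many tasks at once, and they compete for its processor, memory and network. The harm they do to each other depends both on how large they are and on what they do. Two databases may interfere heavily, while a database and a numerical computation may hardly affect each other.

Pascual and Rzadca [2015, 2018] model this by giving each task a *size* and a *type*. A coefficient $\alpha_{t,t'}$ states how much a unit of load of type $t$ costs a task of type $t'$ on the same machine. In their problem Partition with Side Effects (PSE), $n$ tasks of $T$ types are placed on $m$ machines so as to minimize the total cost.

The model is meant for workloads with many tasks and few types, yet the known results say little about this case. The hardness proof of Pascual and Rzadca [2018] uses a separate type for each task. For general coefficients and $T\ge2$, their exact algorithms are polynomial only if the number of machines or of distinct sizes is also bounded. Their approximation scheme has $\log p_{\max}$ in the exponent of its running time, where $p_{\max}$ is the largest size. They ask whether PSE is NP-complete for constant $T$.

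We answer this question and find the number of types at which hardness begins.

| Types | Fixed coefficient matrix | Coefficients in the input |
|---|---|---|
| $T=1$ | polynomial (known) | polynomial (known) |
| $T=2$ | polynomial (Proposition 5.1) | strongly NP-hard (Proposition 3.2) |
| fixed $T\ge3$ | strongly NP-hard for some 0/1 matrix (Proposition 3.1) | strongly NP-hard |

We also give a polynomial time approximation scheme (PTAS) for every fixed $T$, with the coefficients in the input (Proposition 6.1).

Section 2 recalls the model. Section 3 contains the two reductions. Section 4 proves a dominance property for two types, and Section 5 turns it into an exact algorithm. Section 6 presents the approximation scheme. Section 7 discusses related work, and Section 8 concludes.

## 2. Theory: the colocation model

There are $n\ge2$ tasks and $m$ identical machines $M_1,\dots,M_m$. We may assume $m\le n$. Task $i$ has a positive integer size $p_i$ and a type $t_i\in\{1,\dots,T\}$. The coefficients $\alpha_{t,t'}$ are non-negative integers. In an allocation $P$, task $i$ pays $\sum_j p_j\alpha_{t_j,t_i}$, where $j$ ranges over the tasks on its machine, including $i$. PSE asks to minimize the sum $C(P)$ of these costs. Its decision version is clearly in NP.

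Let $x_{k,t}$ be the number of tasks of type $t$ on $M_k$, and let $L_{k,t}$ be their total size. Collecting the terms in which each size appears gives

$$C(P)=\sum_{k=1}^m\sum_{t=1}^T w_{k,t}L_{k,t},\qquad\text{where } w_{k,t}=\sum_{t'}\alpha_{t,t'}x_{k,t'}. \tag{1}$$

We call $w_{k,t}$ the *weight* of $M_k$ for type $t$. Deleting a task or reducing its size never increases the cost.

Suppose that the counts $x_{k,t}$ are given. For each type $t$, list the machines by non-decreasing weight, breaking ties arbitrarily, and let $r_t(k)$ be the position of $M_k$ in this list. Hand out the tasks of type $t$ along the list, largest first. We call the resulting allocation *sorted*. The next lemma is a form of the ordered sizes property of Pascual and Rzadca [2018].

**Lemma 2.1.** *A sorted allocation has minimum cost among the allocations with the same counts.*

*Proof.* The counts determine the weights. By (1), the cost is then a sum of products of sizes and weights. By the rearrangement inequality, it is smallest when, within each type, larger sizes receive smaller weights. □

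## 3. Complexity

In both reductions, each machine receives about $X$ tasks of each type, where $X$ is a large integer. The source instance is encoded in small differences between the sizes.

We write $O^*(y)$ for a quantity whose absolute value is at most $y$ times a fixed polynomial in the unary length of the source instance. This polynomial depends neither on $X$ nor on the allocation. We choose $X$ last, as a polynomial large enough to dominate the finitely many such bounds that we use. We write "const" for a number that does not depend on the allocation and can be computed in polynomial time. It may change from line to line.

Each task will have an *offset*, and within a type the size is a decreasing function of the offset. A type is a *staircase with levels* $\sigma_1\le\dots\le\sigma_m$ if:

- it has $mX+O^*(1)$ tasks, with offsets $s_1\le s_2\le\cdots$ that are all $O^*(1)$;
- for each $i$, all but $O^*(1)$ of the indices $j\in((i-1)X,iX]$ satisfy $s_j=\sigma_i+O^*(1/X)$.

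Let $S_{k,t}$ be the sum of the offsets of type $t$ on $M_k$. For a staircase, $S_{k,t}=O^*(X)$ in every allocation. If the allocation is sorted and $x_{k,t}=X+O^*(1)$ for all $k$, then

$$S_{k,t}=X\sigma_{r_t(k)}+O^*(1). \tag{2}$$

Indeed, the machine in position $i$ receives an interval of tasks whose ends are within $O^*(1)$ of $(i-1)X$ and $iX$.

### 3.1. Three types and a fixed matrix

We begin with the simpler reduction.

**Proposition 3.1.** *The decision version of PSE is strongly NP-complete for three types and the matrix*

$$A=(\alpha_{t,t'})=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}.$$

*Proof.* We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [Garey and Johnson, 1979, problem SP17]. Its input consists of three lists $(a_i)$, $(b_i)$, $(c_i)$ of $m$ positive integers. The question is whether they can be arranged into $m$ triples $(a,b,c)$ with $a+b=c$, using each entry once.

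Sort each list in non-decreasing order and put $\tau_i=(\tau_{i,1},\tau_{i,2},\tau_{i,3})=(2a_i,4c_i,2b_i)$. The equation $\theta=A\delta$ is equivalent to

$$\delta=\tfrac12(\theta_1-\theta_2+\theta_3,\ \ \theta_1+\theta_2-\theta_3,\ \ -\theta_1+\theta_2+\theta_3).$$

Thus $A^{-1}$ maps vectors with even entries to integer vectors. Let $\Delta=A^{-1}\sum_i\tau_i$, $d=(26,18,10)$ and $e=(9,8,1)$. For $\theta=A\delta$, expansion gives

$$\sum_t d_t\delta_t\theta_t=Q(\theta),\qquad\text{where } Q(\theta)=(2\theta_1-\theta_2+2\theta_3)^2+\sum_t e_t\theta_t^2 .$$

We use $m$ machines. For each $t$ and $i$ we create $X$ tasks of type $t$ with offset $2e_t\tau_{i,t}$, except that for $i=m$ we create $X+\Delta_t$ of them. A task of type $t$ with offset $s$ has size $d_tX-s$. All sizes are positive for large $X$, and each type is a staircase.

Write $x_{k,t}=X+\delta_{k,t}$ and $\theta_k=A\delta_k$. Then $w_{k,t}=2X+\theta_{k,t}$ and $L_{k,t}=d_tX(X+\delta_{k,t})-S_{k,t}$. Since $\sum_k\theta_k=A\Delta$ is fixed, (1) becomes

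$$C(P)=\text{const}+X\sum_kQ(\theta_k)-\sum_{k,t}\theta_{k,t}S_{k,t}. \tag{3}$$

Let $\|\theta\|$ be the Euclidean norm of the vector of all $\theta_{k,t}$. The non-constant part of (3) is at least $X\|\theta\|^2-O^*(X)\|\theta\|$. For the feasible choice $\theta_k=\tau_k$ it is $O^*(X)$. Hence every optimal allocation has $\theta=O^*(1)$, and so $\delta=O^*(1)$.

For sorted allocations obeying this bound, we substitute (2) into (3) and complete the squares. We obtain $C(P)=C_0+XZ+O^*(1)$, where $C_0$ is a computable constant and

$$Z=\sum_k\Big[(2\theta_{k,1}-\theta_{k,2}+2\theta_{k,3})^2+\sum_te_t\big(\theta_{k,t}-\tau_{r_t(k),t}\big)^2\Big].$$

The number $Z$ is a non-negative integer. If $Z=0$, the triples $(a_{r_1(k)},b_{r_3(k)},c_{r_2(k)})$ solve the matching instance. Conversely, given a solution, let $\theta_k=(2a,4c,2b)$ for its $k$-th triple. This defines feasible counts, and their sorted allocation has $Z=0$.

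For large $X$, the matching instance is therefore solvable if and only if the optimal cost is at most $C_0+X/2$. The number of tasks and their sizes are polynomially bounded. □

### 3.2. Two types

We first introduce an auxiliary problem, Linked String. Its input is an even integer $m$, an odd integer $W$ with $1\le W<m$, and tables of functions $f_1,\dots,f_{m-1}:\{0,\dots,m\}\to\{0,1\}$. It asks for a string $\xi\in\{0,1\}^m$, with prefix sums $b_k=\xi_1+\dots+\xi_k$ and $b_0=0$, such that:

- (S1) $b_m=m/2$;
- (S2) $f_k(b_k)=0$ for $1\le k<m$;
- (S3) $\xi_k+\xi_{k+W}=1$ for every even $k$ with $2\le k\le m-W$.

**Lemma 3.1.** *Linked String is NP-hard.*

*Proof.* In Positive One-in-Three SAT, each clause consists of three distinct unnegated variables, and exactly one of them must be true. This problem is NP-complete [Schaefer, 1978; Garey and Johnson, 1979, problem LO4].

Given $\nu$ variables and $\mu$ clauses, let $m=4\mu\nu$ and $W=2\nu-1$. Read the string, row by row, as a table with $2\mu$ rows and $\nu$ columns. Each cell has two bits, an *entry* followed by an *exit*. Condition (S3) says that the entry of a cell is the complement of the exit of the cell above it.

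In rows $2j-1$ and $2j$, the cells in the columns of the three variables of clause $j$ are *active*. All other cells are *passive*. We use the functions $f_k$ to impose two requirements:

(a) for each $c$, the sum $b_{2c}$ has the parity of the number of passive cells among the first $c$ cells;

(b) at the end of each odd row $r$, the prefix sum is $\nu r-1$.

For the last cell, (a) follows from (S1), because $m/2$ and the number $2\mu(\nu-3)$ of passive cells are both even.

Requirement (a) says that the two bits of a passive cell differ and those of an active cell agree. So the strings satisfying (a) and (S3) correspond bijectively to the entries $z_1,\dots,z_\nu$ of the first row. A passive cell passes its entry unchanged to the cell below, and an active cell complements it. Active cells come in vertical pairs, so every odd row has entries $z_1,\dots,z_\nu$.

Suppose that $z$ makes $s$ variables of clause $j$ true. Then row $2j-1$ contains $\nu-3+2s$ ones and row $2j$ contains $\nu+3-2s$ ones. Each such pair of rows contains $2\nu$ ones, so (S1) holds. Requirement (b) holds if and only if $s=1$ for every clause. □

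In the next reduction, bit $\xi_k$ records whether $M_k$ receives one extra task of type 1. The tasks of type 1 check (S2), and those of type 2 check (S3).

**Proposition 3.2.** *The decision version of PSE with two types and the coefficients in the input is strongly NP-complete. This holds even if the coefficients are positive and $\alpha_{1,2}=\alpha_{2,1}=1$.*

*Proof.* Take an instance of Linked String, and let $D=20m^3$ and $K=DW$. We use $m$ machines. Until the last step, the coefficients are

$$\alpha_{1,1}=1,\qquad\alpha_{1,2}=0,\qquad\alpha_{2,1}=1,\qquad\alpha_{2,2}=K.$$

*Tasks of type 1.* Put $f_0=f_m=0$. For $0\le k\le m$ and $0\le b\le m$, define

$$g_k=2Dk+1,\qquad \pi_k=(2k+1)D-k^2,$$

$$\Phi_k(b)=b^2+f_k(b)-f_k(0),\qquad \Psi_k(b)=\pi_kb+\Phi_k(b)/D.$$

For $1\le k\le m$, define the following number, which will cancel the terms linear in $\xi$:

$$\rho_k=D\sum_{i=k}^{m-1}\pi_i-\frac{\pi_{k-1}+\pi_k}{2}-(Dk-m+1)g_k-\Psi_{k-1}(m). \tag{4}$$

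None of these numbers depends on $X$. The tasks of type 1 are listed in blocks, in the order buffer 0, core 1, buffer 1, …, core $m$, buffer $m$.

- Core $k$ has $X+Dk-m$ tasks, each with offset $g_k+\rho_k/X$.
- Buffer $k$ has $m$ tasks, except that buffer $m$ has $m/2$. Its $r$-th task has offset $\Psi_k(r)-\Psi_k(r-1)$.

A task with offset $s$ has size $X-s$.

We have $\Phi_k(r)-\Phi_k(r-1)\in[2r-2,2r]$. So the offsets in buffer $k$ are non-decreasing and lie in $[\pi_k,\pi_k+1]\subset(g_k+1,g_{k+1}-1)$. For $X>\max_k|\rho_k|$, the offsets are therefore non-decreasing along the whole list. Type 1 is a staircase with levels $g_1,\dots,g_m$, and it has $\sum_{k=1}^m(X+Dk)+m/2$ tasks.

*Tasks of type 2.* For odd $j$ with $1\le j\le m+W$, let $N_j=\{j,j-W\}\cap\{1,\dots,m\}$. These sets partition $\{1,\dots,m\}$. If $|N_j|=2$, create two *targets*, $Dj$ and $Dj+1$. If $|N_j|=1$, create one target, $Dj+\frac12$. Let $\tau_1<\dots<\tau_m$ be the targets, and let $h$ be the number of them that are not integers.

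For each $i$, create $X$ tasks with offset $2\tau_i$, except that for $i=m$ we create $X+m/2$. A task with offset $s$ has size $2K-s/X$. Type 2 is a staircase with levels $2\tau_i$.

All sizes are positive for large $X$. We scale them to integers in Step 4.

*Step 1: optimal counts are close to $X$.* Write $x_{k,1}=X+\delta_k$, $x_{k,2}=X+\eta_k$ and $v_k=\delta_k+K\eta_k$. Then $w_{k,1}=X+\delta_k$ and $w_{k,2}=(K+1)X+v_k$. The sums $\sum_k\delta_k$ and $\sum_k\eta_k=m/2$ are fixed. By (1), $C(P)=C_1+C_2$, where

$$C_1=\sum_kw_{k,1}L_{k,1}=\text{const}+X\sum_k\delta_k^2-\sum_k\delta_kS_{k,1}, \tag{5}$$

$$C_2=\sum_kw_{k,2}L_{k,2}=\text{const}+\sum_k2Kv_k\eta_k-\frac1X\sum_kv_kS_{k,2}. \tag{6}$$

We will use the identity

$$2Kv_k\eta_k=v_k^2+K^2\eta_k^2-\delta_k^2. \tag{7}$$

It shows that the non-constant parts of (5) and (6) add up to at least

$$(X-1)\|\delta\|^2-O^*(X)\|\delta\|+K^2\|\eta\|^2-O^*(1)\|\eta\|.$$

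The last two terms together are at least $-O^*(1)$. On the other hand, there are allocations with $\delta,\eta=O^*(1)$, and for them the non-constant parts are $O^*(X)$. Hence $\delta=O^*(1)$ in every optimal allocation.

In an optimal allocation, the non-constant part of (6) is thus at least $K^2\|\eta\|^2-O^*(1)(1+\|\eta\|)$. Reallocating the tasks of type 2 so that $\eta\in\{0,1\}^m$ makes this part $O^*(1)$ and leaves $C_1$ unchanged. Hence also $\eta=O^*(1)$.

From now on we consider only sorted allocations obeying these bounds. We number the machines so that $r_1(k)=k$.

*Step 2: optimal counts encode a string.* Equations (2), (6) and (7) give

$$C_2=\text{const}+\sum_k\Big[(v_k-\tau_{r_2(k)})^2+K^2\eta_k(\eta_k-1)-\delta_k^2\Big]+O^*(1/X). \tag{8}$$

In particular $C_2=\text{const}+O^*(1)$. Substituting $S_{k,1}=Xg_k+O^*(1)$ into (5), we get

$$C(P)=\text{const}+X\sum_k(\delta_k-Dk)(\delta_k-Dk-1)+O^*(1).$$

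Each term of the sum is a non-negative integer. The sum is zero exactly when $\delta_k=Dk+\xi_k$ for some $\xi\in\{0,1\}^m$. We call such an allocation *regular*. By the number of tasks of type 1, the strings that arise in this way are exactly those satisfying (S1). Regular allocations therefore exist, and for large $X$ every sorted optimal allocation is regular.

*Step 3: the cost of a regular allocation.* In a regular allocation, $M_k$ receives buffer $k-1$ without its first $b_{k-1}$ tasks, all of core $k$, and the first $b_k$ tasks of buffer $k$. Thus $S_{k,1}=R_k+E_k$, where

$$R_k=\Psi_{k-1}(m)+(X+Dk-m)(g_k+\rho_k/X),\qquad E_k=\Psi_k(b_k)-\Psi_{k-1}(b_{k-1}).$$

Since $\delta_k^2=D^2k^2+g_k\xi_k$, equation (5) gives

$$C_1-\sum_k\delta_k^2=\text{const}+\sum_k\xi_k\big((X-1)g_k-R_k\big)-\sum_kDkE_k-\sum_k\xi_kE_k. \tag{9}$$

We evaluate the last two sums. As $b_0$ and $b_m$ are fixed, summation by parts gives

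$$-\sum_kDkE_k=\text{const}+\sum_{k=1}^{m-1}\big(D\pi_kb_k+b_k^2+f_k(b_k)\big). \tag{10}$$

Since $0\le\Phi_k\le m^2+1$, we have

$$-\sum_k\xi_kE_k=-\sum_k\xi_k(\pi_kb_k-\pi_{k-1}b_{k-1})+\zeta,\qquad |\zeta|\le\frac{m(m^2+1)}{D}\le\frac1{10}.$$

Because $\xi_k\in\{0,1\}$,

$$2\xi_kb_k=b_k^2-b_{k-1}^2+\xi_k,\qquad 2\xi_kb_{k-1}=b_k^2-b_{k-1}^2-\xi_k.$$

We substitute these identities and sum by parts, using $\pi_{k+1}-2\pi_k+\pi_{k-1}=-2$:

$$\begin{aligned}-\sum_k\xi_kE_k&=-\frac12\sum_k(\pi_k-\pi_{k-1})(b_k^2-b_{k-1}^2)-\sum_k\frac{\pi_{k-1}+\pi_k}{2}\,\xi_k+\zeta\\&=\text{const}-\sum_{k=1}^{m-1}b_k^2-\sum_k\frac{\pi_{k-1}+\pi_k}{2}\,\xi_k+\zeta.\end{aligned}\tag{11}$$

Insert (10) and (11) into (9). The squares $b_k^2$ cancel. After we expand $b_i=\xi_1+\dots+\xi_i$ in the terms $D\pi_ib_i$, the coefficient of $\xi_k$ is

$$(X-1)g_k-R_k+D\sum_{i=k}^{m-1}\pi_i-\frac{\pi_{k-1}+\pi_k}{2}.$$

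By (4), this equals $-(Dk-m)\rho_k/X$, which is $O^*(1/X)$. We now add (8). For large $X$, there is a computable constant $C_0$ such that every regular allocation satisfies $|C(P)-C_0-Z|<\frac14$, where

$$Z=\sum_{k=1}^{m-1}f_k(b_k)+K^2\sum_k\eta_k(\eta_k-1)+\Big(\sum_k(v_k-\tau_{r_2(k)})^2-\frac h4\Big).$$

*Step 4: equivalence of the instances.* The $v_k$ are integers, so each of the three parts of $Z$ is a non-negative integer. We have $Z=0$ if and only if (S2) holds, $\eta\in\{0,1\}^m$, and $|v_k-\tau_{r_2(k)}|\le\frac12$ for all $k$.

Suppose that $Z=0$, and that the target $\tau_{r_2(k)}$ was created for $N_j$. Then

$$v_k=D(k+W\eta_k)+\xi_k\in\{Dj,Dj+1\}.$$

Hence $k+W\eta_k=j$, so $k\in N_j$ and $v_k=Dj+\xi_k$. When $|N_j|=2$, the targets $Dj$ and $Dj+1$ are therefore attained by the two machines of $N_j$, whose bits must differ. This is (S3), so $\xi$ solves the Linked String instance.

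Conversely, let $\xi$ be a solution. Put $\delta_k=Dk+\xi_k$, with $\eta_k=1$ for even $k$ and $\eta_k=0$ for odd $k$. These counts are feasible, and $v_k=Dj+\xi_k$ for $k\in N_j$. By (S3), the values $v_k$ in increasing order are within $\frac12$ of the targets in increasing order. The sorted allocation thus has $Z=0$.

So the instance is solvable if and only if the optimal cost is at most $C_0+\frac12$. Multiplying all sizes by $DX$ makes them polynomially bounded integers. The number of tasks and the coefficient $K$ are also polynomially bounded. Let $B=\lfloor DX(C_0+\frac12)\rfloor$ be the scaled threshold.

*Step 5: symmetric coefficients.* In the scaled instance, let $\Lambda=1+n\sum_ip_i$. Multiply the sizes of type 2 by $\Lambda$, and use the coefficients $\alpha_{1,1}=\Lambda$, $\alpha_{1,2}=\alpha_{2,1}=1$ and $\alpha_{2,2}=K$. An allocation of cost $C$ now costs $\Lambda C+\sum_kx_{k,2}L_{k,1}$, and the last sum lies in $[0,\Lambda)$. The new cost is at most $\Lambda B+\Lambda-1$ if and only if $C\le B$. □

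Adding types whose coefficients are all zero extends the hardness to any larger fixed $T$. In both reductions the costs are polynomially bounded integers, so a fully polynomial time approximation scheme would solve the constructed instances exactly in polynomial time.

**Corollary 3.1.** *Unless P = NP, for no fixed $T\ge2$ does PSE with the coefficients in the input have a fully polynomial time approximation scheme.*

## 4. The almost ordered weights property

In this section $T=2$. We show that, in some optimal allocation, the two types rank the machines in nearly the same order. Machines $M_k$ and $M_l$ *cross* if each of them hosts both types and

$$w_{l,1}-w_{k,1}>2\alpha_{1,1},\qquad w_{k,2}-w_{l,2}>2\alpha_{2,2}.$$

**Lemma 4.1.** *Every instance with two types has an optimal allocation in which no two machines cross.*

*Proof.* Write $(a,b,c,d)=(\alpha_{1,1},\alpha_{1,2},\alpha_{2,1},\alpha_{2,2})$, and take an optimal allocation.

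If $b=c=0$, the cost does not depend on how the $m$ sets of tasks of type 1 are paired with the $m$ sets of type 2. Pairing them in order of cardinality removes all crossings.

Now let $(b,c)\ne(0,0)$, and suppose that $M_k$ and $M_l$ cross. For a machine with counts $x_1,x_2$ and loads $L_1,L_2$, we have $w_1=ax_1+bx_2$ and $w_2=cx_1+dx_2$. Put $U=aL_1+cL_2$ and $V=bL_1+dL_2$. Let $\Delta$ denote the value of a quantity on $M_l$ minus its value on $M_k$. Thus $\Delta w_1>0>\Delta w_2$.

By (1), moving a task of type 1 and size $p$ from $M_l$ to $M_k$ changes the cost by $-\Delta U-p(\Delta w_1-2a)$. Optimality implies $\Delta U<0$. Moving a task of type 2 in the other direction shows in the same way that $\Delta V>0$.

The coefficients are non-negative. So $\Delta w_1>0>\Delta w_2$ forces $\Delta x_1\Delta x_2<0$, and $\Delta U<0<\Delta V$ forces $\Delta L_1\Delta L_2<0$. With $\kappa=ad-bc$, we have

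$$\kappa\,\Delta x_1=d\,\Delta w_1-b\,\Delta w_2\ge0,\qquad \kappa\,\Delta x_2=a\,\Delta w_2-c\,\Delta w_1\le0,$$

$$\kappa\,\Delta L_1=d\,\Delta U-c\,\Delta V\le0.$$

If $\kappa=0$, the first two equations give $b=c=0$, which we excluded. So $\kappa\neq0$, and the first and third relations give $\Delta x_1\Delta L_1<0$. Consequently $\Delta x_2\Delta L_1>0$ and $\Delta x_1\Delta L_2>0$.

Exchange all tasks of type 2 between the two machines. The cost changes by

$$-b\,\Delta x_2\Delta L_1-c\,\Delta x_1\Delta L_2<0,$$

which contradicts optimality. □

An allocation has *almost ordered weights* if $w_{l,t}\ge w_{k,t}-2\alpha_{t,t}$ whenever $k<l$ and both $M_k$ and $M_l$ host type $t$.

**Lemma 4.2.** *Every instance with two types has an optimal allocation with almost ordered weights.*

*Proof.* Take the allocation of Lemma 4.1. Draw an arc $k\to l$ of color $t$ if both machines host type $t$ and $w_{l,t}-w_{k,t}>2\alpha_{t,t}$. It suffices to show that this digraph is acyclic, since we can then renumber the machines in topological order.

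Consider a shortest cycle. There are no loops, and two consecutive arcs of one color can be replaced by a single arc. So the colors alternate. A cycle of length two would be a crossing.

The cycle therefore contains a path $k_1\to k_2\to k_3\to k_4$ on distinct vertices, with colors $1,2,1$. If $w_{k_1,1}\le w_{k_3,1}$, there is an arc $k_1\to k_4$. Otherwise there is an arc $k_3\to k_2$. Both cases give a shorter cycle, a contradiction. □

## 5. Special case: two types with bounded coefficients

Algorithm WINDOW is a dynamic program that chooses the counts of the machines one after another. We regard $M_k$ as offering $x_{k,t}$ *slots* of weight $w_{k,t}$ to type $t$. A sorted allocation puts the $j$-th largest task of each type in the $j$-th lightest slot of that type.

A state records the number of machines chosen so far and, for each type $t$:

- the largest weight $H_t$ of a slot created so far (initially 0);
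- for each $i\in\{0,\dots,2\alpha_{t,t}\}$, the number of slots of weight $H_t-i$, which we call *open*;
- the number of slots of weight below $H_t-2\alpha_{t,t}$, which we call *closed*.

A transition chooses the two counts of the next machine. Its new slots of type $t$ must have weight at least $H_t-2\alpha_{t,t}$, and no type may receive more slots than it has tasks.

The transition then updates $H_t$ and closes the slots that now lie below $H_t-2\alpha_{t,t}$, lightest first. When the $j$-th slot of type $t$ is closed, we pay its weight times the size of the $j$-th largest task of that type.

After $m$ machines, each type must have exactly as many slots as tasks, and the remaining slots are closed in the same way. WINDOW finds a cheapest sequence of transitions and returns the sorted allocation with the chosen counts.

**Proposition 5.1.** *For two types, WINDOW solves PSE with $n^{O(1+\alpha_{1,1}+\alpha_{2,2})}$ arithmetic operations. In particular, PSE with two types and any fixed coefficient matrix is solvable in polynomial time.*

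*Proof.* The value $H_t$ never decreases. So when a slot is closed, no open or future slot of its type is lighter. Slots are therefore closed in non-decreasing order of weight, and the total payment equals the cost of the sorted allocation with the chosen counts.

The counts of any allocation with almost ordered weights form an allowed sequence of transitions. By Lemmas 2.1 and 4.2, the cheapest sequence gives an optimal allocation.

Each $H_t$ is determined by a pair of counts, so it takes at most $(n+1)^2$ values. A state has $2\alpha_{1,1}+2\alpha_{2,2}+5$ other entries, each in $\{0,\dots,n\}$. Each state has at most $(n+1)^2$ transitions. All numbers involved have polynomial bit length. □

## 6. Several types: an approximation scheme

We return to an arbitrary number of types and arbitrary coefficients. Let $0<\varepsilon\le1$ and $q=\lceil9/\varepsilon\rceil$. Algorithm RANKSCHEME first rounds the instance so that each type has $O(q\log n)$ sizes. It then uses linear programming if there are many machines, and dynamic programming if there are few.

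### 6.1. Rounding by rank

The following lemma lets us add a small proportion of tasks cheaply, whatever the coefficients are.

**Lemma 6.1.** *Let $P$ be an allocation, and let some disjoint sets of $q$ tasks each be given. In polynomial time we can choose one task from each set and add a copy of it on its machine, so that the resulting cost is at most $(1+3/q)C(P)$.*

*Proof.* Let $a_{ij}=p_i\alpha_{t_i,t_j}$ if tasks $i$ and $j$ share a machine (possibly $i=j$), and $a_{ij}=0$ otherwise. Put $\omega_i=\frac12\sum_j(a_{ij}+a_{ji})$, so that $\sum_i\omega_i=C(P)$.

From each set, choose a task with the smallest $\omega_i$. The chosen values add up to at most $C(P)/q$. Let $\mu_i=2$ for the chosen tasks and $\mu_i=1$ for the others. The new cost is

$$\sum_{i,j}a_{ij}\mu_i\mu_j\le\sum_{i,j}a_{ij}\frac{\mu_i^2+\mu_j^2}{2}=\sum_i\omega_i\mu_i^2\le(1+3/q)C(P).\qquad\square$$

Rank the tasks of each type by non-increasing size and divide them into consecutive *groups*. The first group starts at rank 1. A group that starts at rank $r$ ends at rank $r+\lfloor r/q\rfloor$, or at the last task if that comes earlier.

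Successive starting ranks grow by a factor of more than $1+1/q\ge2^{1/q}$. So the total number of groups is

$$G\le T(1+q\log_2n).$$

Let $I'$ be obtained from the given instance $I$ by raising each size to the largest size in its group. An allocation costs no more in $I$ than in $I'$.

**Lemma 6.2.** $\mathrm{OPT}(I')\le(1+3/q)\,\mathrm{OPT}(I)$.

*Proof.* Apply Lemma 6.1 to an optimal allocation of $I$. For each type, use the complete blocks of ranks $\{1,\dots,q\}$, $\{q+1,\dots,2q\}$, and so on.

For each type and each rank $r$, the enlarged instance has at least $r+\lfloor r/q\rfloor$ tasks of that type that are at least as large as the original task of rank $r$. Hence, for each rank $j$, its $j$-th largest task of that type is at least as large as the $j$-th largest in $I'$. Reducing sizes and deleting tasks gives an allocation of $I'$. □

We now work with $I'$. Group $g$ consists of $n_g$ identical tasks of type $t(g)$ and size $p'_g$. A *configuration* is a vector $z\in\mathbb N^G$ obtained by choosing a possibly empty interval of ranks for each type, and counting the chosen tasks in each group. There are at most $(n+1)^{2T}$ configurations. By Lemma 2.1, there is a sorted optimal allocation $P^*$ of $I'$, and it uses a configuration on every machine.

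A machine with configuration $z$ costs

$$c(z)=\sum_gz_g\ell_g(z),\qquad\text{where }\ell_g(z)=p'_g\sum_{g'}\alpha_{t(g),t(g')}z_{g'}.$$

### 6.2. Many machines

**Lemma 6.3.** *If $m\ge3q(G+1)$, an allocation of $I'$ of cost at most $(1+1/q)\,\mathrm{OPT}(I')$ can be found in time $n^{O(T)}\,\mathrm{poly}(|I|)$.*

*Proof.* Consider the following linear program, with one variable for each configuration:

$$\min\sum_zc(z)y_z\quad\text{subject to}\quad\sum_zz_gy_z=n_g\ \ \text{for all }g,\qquad\sum_zy_z=m,\qquad y\ge0.$$

The allocation $P^*$ shows that its value $\lambda$ is at most $\mathrm{OPT}(I')$. Compute an optimal basic solution. It has at most $G+1$ positive variables.

Open $\lceil y_z\rceil$ machines with label $z$. This opens between $m$ and $m+G+1$ machines. A machine labeled $z$ offers $z_g$ slots to group $g$, each at *price* $\ell_g(z)$. Put the tasks of each group $g$ in its $n_g$ cheapest slots.

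The solution $y$ describes a fractional choice of $n_g$ of these slots for each group $g$, at total price $\lambda$. So the occupied slots have total price at most $\lambda$. Define the price of a machine as the total price of its occupied slots. The contents of a machine are coordinatewise at most its label, so its cost is at most its price.

If we merge two machines with the same label $z$, the merged contents are at most $2z$. The merged machine therefore costs at most twice the sum of the two prices. Pairing machines with equal labels leaves at most $G+1$ of them unpaired. So the number of disjoint pairs is at least

$$\frac{m-(G+1)}{2}\ge q(G+1).$$

Merge the $G+1$ pairs of lowest price. Their total price is at most $\lambda/q$. At most $m$ machines remain, and their total cost is at most $(1+1/q)\lambda$. □

### 6.3. Few machines

**Lemma 6.4.** *If $m<3q(G+1)$, an allocation of $I'$ of cost at most $(1+3/q)\,\mathrm{OPT}(I')$ can be found in time $(qT)^{O(G)}n^{O(T)}\,\mathrm{poly}(|I|)$.*

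*Proof.* Let $m_g\ge1$ be the number of machines that host a task of group $g$ in $P^*$. Within a type, both the groups and the machines divide the ranks into intervals. Hence

$$\sum_gm_g\le G+Tm\le7qTG.$$

We try all positive integer vectors $(m_g)$ with sum at most $7qTG$. There are $\binom{7qTG}{G}=(qT)^{O(G)}$ of them.

For a given vector, configuration $z$ earns $\lfloor(q+1)m_gz_g/n_g\rfloor$ *credits* in group $g$. We compute a cheapest sequence of $m$ configurations that earns at least $qm_g$ credits in every group $g$, if one exists.

This is done by a dynamic program whose state records the number of configurations chosen and the credits earned in each group, capped at $qm_g$. By the inequality of arithmetic and geometric means, the number of credit vectors is

$$\prod_g(qm_g+1)\le(7q^2T+1)^G.$$

Each state has at most $(n+1)^{2T}$ transitions.

For the correct vector $(m_g)$, the configurations of $P^*$ qualify. Without the floors they would earn $(q+1)m_g$ credits in group $g$, and the floors lose less than one credit on each of $m_g$ machines. So the cheapest sequence over all trials costs at most $\mathrm{OPT}(I')$.

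Regard this sequence as an allocation of $n'_g$ identical tasks of each group $g$. The credit requirement gives $n'_g\ge qn_g/(q+1)$. Apply Lemma 6.1 with $\lfloor n'_g/q\rfloor$ disjoint sets in each group. The number of tasks in group $g$ becomes

$$n'_g+\lfloor n'_g/q\rfloor=\lfloor(q+1)n'_g/q\rfloor\ge n_g.$$

Deleting the surplus gives the required allocation of $I'$. □

**Proposition 6.1.** *For every instance of PSE and every $\varepsilon\in(0,1]$, RANKSCHEME returns an allocation of cost at most $(1+\varepsilon)\,\mathrm{OPT}(I)$ in time*

$$n^{O((T/\varepsilon)\log(2T/\varepsilon))}\,\mathrm{poly}(|I|).$$

*It is therefore a PTAS for every fixed number of types.*

*Proof.* Construct $I'$, apply Lemma 6.3 or Lemma 6.4, and restore the original sizes. By Lemma 6.2, the ratio is at most $(1+3/q)^2\le(1+\varepsilon/3)^2\le1+\varepsilon$. The running time follows from $G=O(qT\log n)$. □

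## 7. Related work

**The total cost in the side-effects model.** The closest work is that of Pascual and Rzadca [2018], which extends their conference paper of 2015. They solve the case of one type in $O(n^2m)$ time. For several types, they give exact algorithms with running times $O(n^{(m-1)T}(m!)^{T-1})$ and $O(mn^{2\sum_tl_t})$, where $l_t$ is the number of distinct sizes of type $t$.

Their hardness proof uses two machines, unit sizes and $n$ types. Ours use two or three types, with unboundedly many machines and sizes. Their two exact algorithms show that, unless P = NP, hardness for constant $T$ requires both features.

They also give a polynomial time approximation with ratio $\alpha_{\max}/\alpha_{\min}$, and a $(1+\varepsilon)$-approximation in time $O(mn^{2T\lceil\log_{1+\varepsilon}p_{\max}\rceil})$. In Proposition 6.1, neither the ratio nor the exponent depends on the sizes or the coefficients.

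**The maximum cost.** Pascual and Rzadca [2017] minimize the largest cost of a task in the same model. That problem contains makespan minimization, so it is NP-hard already for one type. They obtain a PTAS when both the number of types and the coefficients are constant. It gives no corresponding guarantee for the total cost.

**Partitioning and scheduling with few types.** Onn [2021] solves separable partition problems in polynomial time for a fixed number of agent types. Agents of one type are identical there, whereas tasks of one type in PSE have arbitrary sizes. Koutecký and Zink [2020] prove hardness for scheduling few job types on related and unrelated machines. Both papers use quadratic costs to force prescribed values in reductions, a standard device that we also use in Section 3.

**Approximation techniques.** Section 6 borrows from bin packing. Rounding items by rank comes from Fernandez de la Vega and Lueker [1981], and geometric variants appear in Karmarkar and Karp [1982]. The configuration linear program is due to Gilmore and Gomory [1961], and rounding up a basic solution is classical. In bin packing, the errors of these steps are absorbed by extra bins. PSE allows no extra machines, so we absorb them by copying tasks (Lemma 6.1) and by merging machines with equal labels (Lemma 6.3).

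## 8. Discussion and conclusions

Unless P = NP, bounding the number of types does not make PSE solvable in polynomial time. Hardness begins at two types when the coefficients are part of the input, and at three types when the matrix is fixed. A bound on the number of types does suffice for approximation to any fixed accuracy, with no assumption on the sizes, the coefficients or the number of machines.

Our results concern linear costs. The algorithms have large exponents, and we have not tested them experimentally.

Several questions remain. We do not know whether the approximation scheme can be improved to run in time $f(T,\varepsilon)\,\mathrm{poly}(|I|)$. For three or more types, it would be useful to know which fixed matrices give polynomial problems, in particular among symmetric ones. Finally, our scheme uses the bilinear form of the cost, and extending it to convex cost functions would require further ideas.

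## References

Fernandez de la Vega, W., Lueker, G. S., 1981. Bin packing can be solved within 1 + ε in linear time. Combinatorica 1 (4), 349–355.

Garey, M. R., Johnson, D. S., 1979. Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman.

Gilmore, P. C., Gomory, R. E., 1961. A linear programming approach to the cutting-stock problem. Operations Research 9 (6), 849–859.

Karmarkar, N., Karp, R. M., 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In: FOCS, Proc. pp. 312–320.

Koutecký, M., Zink, J., 2020. Complexity of scheduling few types of jobs on related and unrelated machines. In: ISAAC, Proc. LIPIcs 181, pp. 18:1–18:17.

Onn, S., 2021. The complexity of vector partition. arXiv:2109.06569.

Pascual, F., Rzadca, K., 2015. Partition with side effects. In: HiPC, Proc. IEEE.

Pascual, F., Rzadca, K., 2017. Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. In: Euro-Par, Proc. LNCS 10417. Extended version: arXiv:1610.07339.

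Pascual, F., Rzadca, K., 2018. Colocating tasks in data centers using a side-effects performance model. European Journal of Operational Research.

Schaefer, T. J., 1978. The complexity of satisfiability problems. In: STOC, Proc. pp. 216–226.
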